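\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm,a4wide}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\rge}{\operatorname{rge}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\zb}{\bar z}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{On generalized gradients with manifold graphs\\ and the nonsmooth trapezoidal rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\footnotesize
\noindent{\bf Abstract.} Let $\varphi$ be locally Lipschitz on $\R^n$. We prove that if, near a limiting subgradient, the graph of Clarke's generalized gradient lies in an $n$-dimensional Lipschitz manifold, then it fills this manifold and the error of the trapezoidal rule is of second order on it. No prox-regularity or monotonicity is assumed. Consequently, a locally bounded mapping with nonempty convex values, whose graph is a closed $n$-dimensional Lipschitz manifold, is a generalized gradient if and only if its SC derivative is self-adjoint. For such generalized gradients, and for prox-regular functions, Gfrerer's one-point trapezoidal rule holds exactly when all blow-ups of the graph are cones, and the two-point rule exactly when all blow-ups with moving center are subspaces. For an arbitrary lower semicontinuous function and a proximal subgradient, the two-point rule with a Dini rate implies prox-regularity and strict proto-differentiability. An example shows that the first result fails for the limiting subdifferential.
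}

\section{Introduction}

Much of second-order variational analysis rests on the fact that certain subgradient graphs are Lipschitz manifolds. Rockafellar \cite{Ro85} developed this viewpoint for convex functions and saddle functions, and Poliquin and Rockafellar \cite{PR96} extended it to prox-regular functions. For the latter class the SC (subspace containing) derivative consists of self-adjoint subspaces \cite{GO22}. Gfrerer \cite{Gf24} proved that strict proto-differentiability forces a locally closed graph to be a Lipschitz manifold. For prox-regular $\varphi$ he also studied the error
\begin{equation}\label{EqE}
E(z,z'):=\varphi(x')-\varphi(x)-\tfrac12\ip{x^*+x'^*,x'-x},\qquad z=(x,x^*),\ z'=(x',x'^*),
\end{equation}
of the trapezoidal rule on the subgradient graph. He obtained the {\em one-point rule}
\begin{equation}\label{EqT1}
E(\zb,z)=o(\norm{z-\zb}^2)\quad\text{as }z\to\zb
\end{equation}
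from proto-differentiability or the semismooth$^*$ property, and the {\em two-point rule}
\begin{equation}\label{EqT2}
E(z,z')=o(\norm{z'-z}^2)\quad\text{as }z,z'\to\zb
\end{equation}
from strict proto-differentiability.

For prox-regular functions, the link between the graph and the function values comes from a differentiable Moreau envelope. We ask whether the geometry of the graph alone provides this link, which manifolds are subgradient graphs, and what \eqref{EqT1} and \eqref{EqT2} say about the graph.

Our main result, Theorem \ref{ThMain}, concerns a locally Lipschitz function whose generalized gradient $\partial^c\varphi$ has its graph, near a limiting subgradient, inside an $n$-dimensional Lipschitz manifold. Then the graph fills the manifold and $E(z,z')=O(\norm{z'-z}^2)$ on it. The difficulty is that the projection $(x,x^*)\mapsto x$ may be singular on a part of the graph of positive measure, and differentiability of $\varphi$ almost everywhere gives no information there. Our argument is topological. The index of an isolated critical point at level zero is unchanged when the function is multiplied by $e^{\ip{b,x}}$. If the chain rule failed along the graph, a suitable $b$ would reverse the sign of this index.

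The theorem yields an integration result without monotonicity. Among locally bounded mappings with nonempty convex values whose graph is a closed $n$-dimensional Lipschitz manifold, the generalized gradients are exactly those with self-adjoint SC derivative (Theorem \ref{ThInt}). On these graphs, and in the prox-regular case, we characterize both trapezoidal rules geometrically (Theorem \ref{ThRules}). We also prove two converse statements in which no manifold is assumed. One is for Lipschitz functions at limiting subgradients (Theorem \ref{ThFlat}), the other for lower semicontinuous (lsc) functions at proximal subgradients (Theorem \ref{ThLsc}). The main theorem does not hold with the limiting subdifferential in place of $\partial^c\varphi$, even for $C^\infty$ graphs (Example \ref{ExCantor}).

Related rigidity phenomena are known in symplectic topology, where self-adjoint subspaces are called Lagrangian. We mention the work of Laudenbach and Sikorav \cite{LS94} on limits of Lagrangian embeddings, and the involutivity of microsupports \cite[Theorem 6.5.4]{KS90}, \cite{GV24}, which Vichery \cite{Vi13} connected with subdifferentials. The filling and self-adjointness assertions below are close in spirit to these results, which we do not use. In Fu's theory of Monge--Amp\`ere functions \cite{Fu89} the Lagrangian property is part of the definition, whereas here it is a conclusion.

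Section 2 collects the tools. Section 3 contains the main theorem and the integration result. Section 4 treats the trapezoidal rules, and Section 5 the limiting subdifferential.

We write $\B_r(z)$ for open balls, $P_L$ for the orthogonal projection onto a subspace $L$, $\rge A$ for the range of a matrix, and $\chi$ for the Euler characteristic. Points of $\R^{2n}$ are written $z=(x,x^*)$, $z_0=(x_0,x_0^*)$, and so on. Limits of sets are taken in the sense of Painlev\'e--Kuratowski, and smooth means $C^\infty$.

\section{Basic definitions and preliminary results}

\subsection{Subdifferentials and self-adjoint subspaces}

The limiting subdifferential is denoted by $\partial\varphi$. A vector $x^*$ is a {\em proximal subgradient} at $x$ if $\varphi(x')\ge\varphi(x)+\ip{x^*,x'-x}-\rho\norm{x'-x}^2$ for some $\rho$ and all $x'$ near $x$. Such pairs $(x,x^*)$ are dense in $\gph\partial\varphi$ \cite[Corollary 8.47]{RW98}.

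For locally Lipschitz $\varphi$, the set $\partial^c\varphi(x)$ is the convex hull of the limits of gradients at points tending to $x$, and any null set of points may be ignored \cite[Theorem 2.5.1]{Cl83}. The mapping $\partial^c\varphi$ is locally bounded, has closed graph and contains $\partial\varphi$. For smooth $\ell>0$ one has $\partial^c(\ell\varphi)=\ell\,\partial^c\varphi+\varphi\nabla\ell$. We call $x$ {\em critical} if $0\in\partial^c\varphi(x)$.

Put $J(x,x^*):=(x^*,-x)$ and
\[\omega(z,z'):=\ip{Jz,z'}=\ip{x^*,x'}-\ip{x'^*,x}.\]
The adjoint of a subspace $L\subset\R^{2n}$ in the sense of \cite{GO22} is $L^*=(JL)^\perp$. Thus $L$ is {\em self-adjoint} if and only if $\dim L=n$ and $\omega$ vanishes on $L\times L$. In that case $JL^\perp=L$. Every set on which $\omega$ vanishes lies in a self-adjoint subspace. A direct calculation gives
\begin{equation}\label{EqCocycle}
E(z_0,z_1)+E(z_1,z_2)+E(z_2,z_0)=-\tfrac12\omega(z_1-z_0,z_2-z_0).
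\end{equation}

\begin{lemma}\label{LemTrans}
For every $n$-dimensional subspace $L\subset\R^{2n}$ there is a symmetric matrix $A$ with $L\cap\gph A=\{0\}$.
\end{lemma}
\begin{proof}
Choose a symmetric $A$ minimizing $\dim(L\cap\gph A)$. After a shear we may assume $A=0$. Suppose that $K:=\{x\mid(x,0)\in L\}\ne\{0\}$. Then $Y:=\{x^*\mid(x,x^*)\in L\text{ for some }x\}$ is a proper subspace, and we can pick $e\notin Y\cup K^\perp$. Now $(x,\ip{e,x}e)\in L$ forces $\ip{e,x}=0$ and $x\in K$. So $ee^T$ gives a smaller dimension, a contradiction.
\end{proof}

\subsection{Lipschitz manifolds, blow-ups and primitives}

Let $\zb\in\Omega\subset\R^{2n}$. A {\em strict blow-up} of $\Omega$ at $\zb$ is a limit of sets $(\Omega-z_k)/t_k$ with $\Omega\ni z_k\to\zb$ and $t_k\downarrow0$. It is a {\em blow-up} if $z_k\equiv\zb$. Every such sequence of sets has a convergent subsequence. The tangent cone $T_\Omega(\zb)$ is the union of all blow-ups, and the paratingent cone $T^P_\Omega(\zb)$ is the union of all strict blow-ups.

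A mapping $F:\R^n\rightrightarrows\R^n$ is {\em (strictly) proto-differentiable} at $\zb$ if $\gph F$ has only one (strict) blow-up there. Its {\em SC derivative} $\Sp F(\zb)$ consists of all limits of cones $T_{\gph F}(z_k)$ that are $n$-dimensional subspaces, where $z_k\to\zb$ in $\gph F$.

Following \cite{Ro85}, $\Omega$ is an {\em $n$-dimensional Lipschitz manifold} around $\zb$ if a $C^1$ diffeomorphism carries it locally onto the graph of a Lipschitz mapping defined on an open subset of $\R^n$. A mapping with such a graph is {\em graphically Lipschitzian of dimension $n$}. By shrinking we obtain arbitrarily small {\em charts} $(V,P,\zeta,\psi)$. Here $V$ is a bounded open neighborhood of $\zb$, $P\subset\R^n$ is an open ball, $\zeta=(x(\cdot),x^*(\cdot)):P\to\Omega\cap V$ is a Lipschitz bijection, $\psi$ is an $\R^n$-valued Lipschitz $C^1$ mapping defined near $\overline V$, and
\[\{z\in\Omega\cap\overline V\mid\psi(z)=p\}=\{\zeta(p)\},\qquad p\in P.\]

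For $z_k=\zeta(p_k)\to\zb$ and $t_k\downarrow0$, the mappings
\begin{equation}\label{EqResc}
\zeta_k(h):=\big(\zeta(p_k+t_kh)-z_k\big)/t_k
\end{equation}
are uniformly Lipschitz. A subsequence converges locally uniformly to some $\xi:\R^n\to\R^{2n}$, and the derivatives converge weakly$^*$. The corresponding strict blow-up is $\xi(\R^n)$, and
\begin{equation}\label{EqXi}
\nabla\psi(\zb)\xi(h)=h,\qquad h\in\R^n.
\end{equation}
Hence, if $\xi(\R^n)$ contains an $n$-dimensional subspace $L$, or is contained in one, then $\xi(\R^n)=L$ and $\xi=(\nabla\psi(\zb)|_L)^{-1}$.

\begin{definition}
A function $u:\Omega\to\R$ is a {\em primitive} on $\Omega$ if every point of $\Omega$ has a neighborhood on which, for some $C$,
\begin{equation}\label{EqPrim}
|u(z')-u(z)-\ip{x^*,x'-x}|\le C\norm{z'-z}^2,\qquad z,z'\in\Omega.
\end{equation}
We call $\varphi$ a primitive on $\Omega$ if this holds for $u(x,x^*)=\varphi(x)$. Equivalently, $E(z,z')=O(\norm{z'-z}^2)$ locally on $\Omega$.
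\end{definition}

Along a Lipschitz curve in $\Omega$, a primitive is Lipschitz and has derivative $\ip{x^*,\dot x}$ almost everywhere. On a Lipschitz manifold, two primitives therefore differ by a locally constant function.

\begin{lemma}\label{LemPrim}
Let $(V,P,\zeta,\psi)$ be a chart of $\Omega$.
\begin{enumerate}
\item[(i)] A function $u$ is a primitive on $\Omega\cap V$ if and only if $u\circ\zeta$ is locally Lipschitz and $\partial_i(u\circ\zeta)=\ip{x^*,\partial_ix}$ a.e.\ for $i=1,\dots,n$.
\item[(ii)] A primitive on $\Omega\cap V$ exists if and only if $\rge\nabla\zeta$ is self-adjoint a.e.
\item[(iii)] In this case $\rge\nabla\xi$ is self-adjoint a.e.\ for every limit $\xi$ of \eqref{EqResc}. In particular, every tangent cone $T_\Omega(z)$, $z\in\Omega\cap V$, that is an $n$-dimensional subspace is self-adjoint.
\end{enumerate}
\end{lemma}
\begin{proof}
ad (i): Necessity is clear. Conversely, the function $p'\mapsto u(\zeta(p'))-\ip{x^*(p),x(p')}$ has gradient of norm at most $C\norm{p'-p}$ a.e., which gives \eqref{EqPrim}.

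ad (ii), (iii): Since $\psi\circ\zeta$ is the identity, $\nabla\zeta$ has rank $n$ wherever it exists. By mollification,
\[\partial_j\ip{x^*,\partial_ix}-\partial_i\ip{x^*,\partial_jx}=\omega(\partial_j\zeta,\partial_i\zeta)\]
in the sense of distributions. So (ii) follows from (i) and the Poincar\'e lemma. The same identity holds for $\zeta_k$ and $\xi$, and its left-hand side passes to the limit. Together with \eqref{EqXi} this proves (iii).
\end{proof}

A {\em $\varphi$-attentive localization} of $\partial\varphi$ around $\zb$ has as its graph the pairs of $\gph\partial\varphi$ near $\zb$ with $\varphi(x)<\varphi(\bar x)+\epsilon$. The lsc function $\varphi$ is {\em prox-regular} at $\bar x$ for $\bar x^*$ if the proximal subgradient inequality holds on such a graph with uniform $\rho$, for all $x'$ near $\bar x$. In this case the graph is, near $\zb$, an $n$-dimensional Lipschitz manifold with coordinate $y=x+\lambda x^*$ for small $\lambda>0$. Moreover, $x^*=\nabla e_\lambda(y)$ and $\varphi(x)=e_\lambda(y)-\frac\lambda2\norm{x^*}^2$ for a localized Moreau envelope $e_\lambda$ of class $C^{1,1}$ \cite[Theorems 4.4, 4.7]{PR96}. By Lemma \ref{LemPrim}(i), $\varphi$ is a primitive there.

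\subsection{On intersection numbers}\label{SecInt}

Let $\varphi:\R^n\to\R$ be locally Lipschitz and $M:=\gph\partial^c\varphi$. A {\em smoothing} of $\varphi$ is a sequence of smooth functions $\varphi_k\to\varphi$, with locally uniformly bounded gradients, such that $\limsup_k\gph\nabla\varphi_k\subset M$. Standard mollifications form a smoothing. Put $\Gamma_k(x):=(x,\nabla\varphi_k(x))$.

Let $V\subset\R^{2n}$ be bounded and open, and let $G:\overline V\to\R^n$ be continuous without zeros in $M\cap\partial V$. Using the Brouwer degree, define
\[I(G,V):=\deg\big(G\circ\Gamma_k,\Gamma_k^{-1}(V),0\big)\quad\text{for large }k.\]
This number depends neither on $k$ nor on the smoothing. Indeed, let $\tilde\varphi_l$ be another smoothing. Since $\partial^c\varphi$ has convex values, for large $k,l$ no point
\[\big(x,(1-t)\nabla\varphi_k(x)+t\nabla\tilde\varphi_l(x)\big),\qquad t\in[0,1],\]
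is a zero of $G$ in $\partial V$. So homotopy invariance of the degree, in the form with varying domains, applies.

The same compactness argument transfers the usual properties of the degree to $I$:
\begin{itemize}
\item If $I(G,V)\ne0$, then $G$ has a zero in $M\cap V$.
\item $I(G,V)$ is invariant under homotopies without zeros in $M\cap\partial V$.
\item $V$ may be replaced by any open subset containing all zeros of $G$ in $M\cap V$ (excision).
\item $I(CG,V)=\sgn\det C\cdot I(G,V)$ for nonsingular matrices $C$.
\end{itemize}

If $G$ has no zeros in $M\setminus\{z_0\}$ near $z_0$, we put $i(G,z_0):=I(G,\B_r(z_0))$ for small $r$. If in addition $G(z)=x^*-\gamma(x)$ and $G(z_0)=0$, then excision applied to $\B_r(x_0)\times\B_R(0)$ with large $R$ gives
\begin{equation}\label{EqInd}
i(G,z_0)=\deg(\nabla\varphi_k-\gamma,\B_r(x_0),0)\quad\text{for small $r$ and large }k.
\end{equation}

We also need two classical facts about a smooth function $g$ on an open set for which $\{g\le b\}$ is compact.
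\begin{enumerate}
\item[(M1)] If $g$ has no critical value in $[a,b]$, then the inclusion $\{g\le a\}\subset\{g\le b\}$ is a homotopy equivalence \cite[Theorem 3.1]{Mi63}.
\item[(M2)] If $b$ is a regular value, then $\chi(\{g\le b\})=\deg(\nabla g,\{g<b\},0)$. This is the Poincar\'e--Hopf theorem \cite[\S6]{Mi65}.
\end{enumerate}

\section{Graphically Lipschitzian generalized gradients and consequences}

In this section $\varphi:\R^n\to\R$ is locally Lipschitz and $M=\gph\partial^c\varphi$. The first lemma is the topological core. For smooth functions, part (i) reflects Rothe's relation between the index and the critical groups \cite{Rot51}, and part (ii) is classical, see \cite{Am82}.

\begin{lemma}\label{LemIndex}
Let $q$ be smooth with $q(x_0)=\varphi(x_0)$. Put $z_0:=(x_0,\nabla q(x_0))$ and
\[G_b(z):=x^*-\nabla q(x)+(\varphi(x)-q(x))\,b,\qquad b\in\R^n.\]
Assume that $G_0$ has no zeros in $M\setminus\{z_0\}$ near $z_0$.
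\begin{enumerate}
\item[(i)] If the same is true for $G_b$, then $i(G_b,z_0)=i(G_0,z_0)$.
\item[(ii)] If $x_0$ is a local minimizer of $\varphi-q$, then $i(G_0,z_0)=1$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{EqInd} we may assume $q=0$ and $x_0=0$, and we may change $\varphi$ away from the origin. In particular we may take $\varphi$ globally Lipschitz.

ad (i): Choose a smooth $\ell:\R^n\to[\frac12,2]$ that equals $e^{\ip{b,x}}$ near $0$. By assumption there is $r>0$ such that neither $\varphi$ nor $\ell\varphi$ has a critical point with $0<\norm x\le r$. Near the origin $\nabla(\ell\varphi_k)=\ell(\nabla\varphi_k+\varphi_kb)$. In view of \eqref{EqInd}, we must show that $\nabla\varphi_k$ and $\nabla(\ell\varphi_k)$ have the same degree on $\B_{r/8}(0)$ for large $k$.

We first arrange that $\varphi$ is coercive and has no critical zero other than the origin. Let $\eta:\R^n\to[0,1]$ be smooth, with $\eta=0$ on $\B_{r/4}(0)$ and $\eta=1$ outside $\B_{r/2}(0)$. For a mollification $\varphi_j$ put $f:=\varphi+\eta(\varphi_j-\varphi)$. Then
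\[\partial^cf\subset(1-\eta)\partial^c\varphi+\eta\nabla\varphi_j+(\varphi_j-\varphi)\nabla\eta.\]
Since $\partial^c\varphi$ has closed graph and convex values, $f$ has no critical point with $0<\norm x\le r$ if $j$ is large.

Let $\theta\ge0$ be smooth, vanish exactly for $\norm x\le3r/4$, and equal $\norm x^2$ for large $\norm x$. By Sard's theorem, $-f/\theta$ has a regular value $s>0$ on $\{\norm x>3r/4\}$. The function $f+s\theta$ is coercive, agrees with $\varphi$ on $\B_{r/4}(0)$, and has no critical zero $x\ne0$. We replace $\varphi$ by it.

At zeros of $\varphi$ we have $\partial^c(\ell\varphi)=\ell\,\partial^c\varphi$. By compactness there is therefore $\epsilon>0$ such that neither $\varphi$ nor $\ell\varphi$ has a critical point in $\{|\varphi|\le20\epsilon\}\setminus\{0\}$.

Let $g:=\varphi_k$ be a mollification and $h:=\ell g$. The sets $\{g\le20\epsilon\}$ are bounded uniformly in $k$. The critical points of $g$ and $h$ that lie in $\{|g|\le20\epsilon\}$ or in $\overline{\B_{r/8}(0)}$ tend to $0$ as $k\to\infty$. For large $k$ they all belong to $\B_{r/8}(0)\cap\{|g|<\epsilon/2\}$. By (M2), the two degrees in question are
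\begin{equation}\label{EqChi}
\chi(\{g\le4\epsilon\})-\chi(\{g\le-4\epsilon\})\quad\text{and}\quad\chi(\{h\le2\epsilon\})-\chi(\{h\le-2\epsilon\}).
\end{equation}
Because $\frac12\le\ell\le2$, we have
\begin{gather*}
\{g\le\epsilon\}\subset\{h\le2\epsilon\}\subset\{g\le4\epsilon\}\subset\{h\le8\epsilon\},\\
\{h\le-8\epsilon\}\subset\{g\le-4\epsilon\}\subset\{h\le-2\epsilon\}\subset\{g\le-\epsilon\}.
\end{gather*}
In each line, the inclusions of the first set in the third and of the second in the fourth are homotopy equivalences by (M1). So the middle inclusion is both surjective and injective in homology. Hence the two numbers in \eqref{EqChi} agree.

ad (ii): Local minimizers are critical, so $\varphi(x)>0$ for $0<\norm x\le r$ if $r$ is small. Choose $0<b<\min_{\norm x=r}\varphi(x)$, and then $\delta\in(0,r)$ with $\varphi<b/2$ on $\B_\delta(0)$. Finally choose $0<a<\min_{\delta\le\norm x\le r}\varphi(x)$.

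For large $k$, the restriction $g$ of $\varphi_k$ to $\B_r(0)$ has compact sublevel set $\{g\le b\}$, has all its critical points in $\{g<a\}$, and satisfies
\[\emptyset\ne\{g\le a\}\subset\B_\delta(0)\subset\{g\le b\}.\]
The composite inclusion is null-homotopic and, by (M1), a homotopy equivalence. So $\{g\le b\}$ is contractible, and (M2) gives the claim.
\end{proof}

The next lemma provides points to which part (ii) can be applied.

\begin{lemma}\label{LemBase}
Arbitrarily close to any point of $\gph\partial\varphi$ there is $z_0\in M$ with the following property. There are a quadratic polynomial $q$ and a self-adjoint subspace $L$ such that
\begin{enumerate}
\item[(i)] $x_0$ is a local minimizer of $\varphi-q$, with $q(x_0)=\varphi(x_0)$ and $\nabla q(x_0)=x_0^*$;
\item[(ii)] $L\cap\gph\nabla^2q=\{0\}$, and every blow-up of $M$ at $z_0$ contains $L$.
\end{enumerate}
\end{lemma}
\begin{proof}
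Take a nearby proximal pair $z_1$. For large $\rho$, a small closed ball $D$ around $x_1$, and $w=x_1^*+\rho x_1$, the point $x_1$ is the unique maximizer in
\[c(w):=\max_{x\in D}\big\{\ip{w,x}-\varphi(x)-\tfrac\rho2\norm x^2\big\}.\]
For nearby $w$, any maximizer $x_w$ is close to $x_1$, so $(x_w,w-\rho x_w)\in M$. Also, $x_w$ is a subgradient of the convex function $c$ at $w$.

The subdifferential of a finite convex function is differentiable almost everywhere, with symmetric derivative (see \cite[Theorems 12.66, 13.51]{RW98}). So for some nearby $w_0$ and a symmetric $H$ we have $x_w=x_{w_0}+H(w-w_0)+o(\norm{w-w_0})$. Take $z_0:=(x_{w_0},w_0-\rho x_{w_0})$, $q(x):=\ip{w_0,x}-\frac\rho2\norm x^2-c(w_0)$ and $L:=\{(Hh,h-\rho Hh)\mid h\in\R^n\}$.
\end{proof}

\begin{theorem}\label{ThMain}
Let $\varphi:\R^n\to\R$ be locally Lipschitz and let $W\subset\R^{2n}$ be open. Let $\Omega\subset W$ be connected and an $n$-dimensional Lipschitz manifold around each of its points. Assume that
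\[\gph\partial^c\varphi\cap W\subset\Omega\quad\text{and}\quad\gph\partial\varphi\cap W\ne\emptyset.\]
Then $\gph\partial^c\varphi\cap W=\Omega$ and $\varphi$ is a primitive on $\Omega$. In particular, all subspaces in $\Sp(\partial^c\varphi)(z)$, $z\in\Omega$, are self-adjoint.
\end{theorem}
\begin{proof}
{\em Step 1: the multiplicity of a chart.} Consider a chart $(V,P,\zeta,\psi)$ of $\Omega$ with $\overline V\subset W$. For $p\in P$, the only possible zero of $\psi-p$ in $M\cap\overline V$ is $\zeta(p)$. By homotopy and excision,
\[m:=I(\psi-p,V)=i(\psi-p,\zeta(p))\]
does not depend on $p$.

Let $G$ be continuous and vanish at $z_0=\zeta(p_0)$, and suppose that $G\circ\zeta$ has a nonsingular derivative $C$ at $p_0$. Then $\norm{G-C(\psi-p_0)}<\norm{C(\psi-p_0)}$ on $\Omega\setminus\{z_0\}$ near $z_0$. The linear homotopy gives
\begin{equation}\label{EqLocal}
i(G,z_0)=m\,\sgn\det C.
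\end{equation}
The transition mapping between two overlapping charts is bi-Lipschitz, so it has a nonsingular derivative at some point. By \eqref{EqLocal} the two charts have the same $|m|$. As $\Omega$ is connected, $|m|$ is the same for all charts.

{\em Step 2: $|m|=1$.} Take $z_0\in W$, $q$ and $L$ from Lemma \ref{LemBase}, and a chart with $z_0=\zeta(p_0)$. Every blow-up of $\Omega$ at $z_0$ contains $L$. By the observation following \eqref{EqXi}, $\zeta$ is differentiable at $p_0$ with $\rge\nabla\zeta(p_0)=L$. So \eqref{EqLocal} applies to $G_0(z)=x^*-\nabla q(x)$, and Lemma \ref{LemIndex}(ii) yields $|m|=1$.

In every chart, $\psi-p$ therefore has a zero in $M\cap V$ for each $p\in P$. This zero is $\zeta(p)$, and hence $\Omega\subset M$.

{\em Step 3: the chain rule.} Fix a chart. The function $u(p):=\varphi(x(p))$ is Lipschitz. Let $p_0$ be a point where $u$ and $\zeta$ are differentiable, put $z_0:=\zeta(p_0)$, and define $\beta\in\R^n$ by
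\[\beta_i:=\partial_iu(p_0)-\ip{x_0^*,\partial_ix(p_0)}.\]
By Lemma \ref{LemPrim} it suffices to show $\beta=0$.

Lemma \ref{LemTrans} provides a symmetric $A$ for which $C:=\nabla x^*(p_0)-A\nabla x(p_0)$ is nonsingular. Put
\[q(x):=\varphi(x_0)+\ip{x_0^*,x-x_0}+\tfrac12\ip{A(x-x_0),x-x_0}\]
and define $G_b$ as in Lemma \ref{LemIndex}. The derivative of $G_b\circ\zeta$ at $p_0$ is $C+b\beta^T$. If $\beta\ne0$, the choice $b:=-2C\beta/\norm\beta^2$ gives $\det(C+b\beta^T)=-\det C$. Then \eqref{EqLocal} yields
\[i(G_b,z_0)=-i(G_0,z_0)\ne0,\]
contradicting Lemma \ref{LemIndex}(i). Thus $\varphi$ is a primitive.

The last assertion follows from Lemma \ref{LemPrim}(iii), because limits of self-adjoint subspaces are self-adjoint.
\end{proof}

\begin{remark}
It matters that the whole graph lies locally in the manifold. By Alberti's theorem \cite{Al91}, the gradient of a $C^1$ function can agree with a nonsymmetric linear mapping on a set of positive measure. So the conclusion fails for rectifiable pieces of a graph.
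\end{remark}

Since Theorem \ref{ThMain} requires only an inclusion, several properties can be read off from the strict derivative alone.

\begin{corollary}\label{CorPoint}
Let $\varphi$ be locally Lipschitz, $M=\gph\partial^c\varphi$ and $\zb\in\gph\partial\varphi$.
\begin{enumerate}
\item[(i)] $\partial^c\varphi$ is graphically Lipschitzian of dimension $n$ around $\zb$ if and only if $T^P_M(\zb)\cap Z=\{0\}$ for some $n$-dimensional subspace $Z$.
\item[(ii)] If $T^P_M(\zb)$ lies in an $n$-dimensional subspace $L$, then $\partial^c\varphi$ is strictly proto-differentiable at $\zb$ and $T^P_M(\zb)=L=L^*$.
\item[(iii)] If $T^P_M(\zb)\cap(\R^n\times\{0\})=\{0\}$, then $\partial^c\varphi$ is strongly metrically regular around $\zb$. The Lipschitzian localization $s$ of its inverse is the gradient of $x^*\mapsto\ip{x^*,s(x^*)}-\varphi(s(x^*))$.
\end{enumerate}
\end{corollary}
\begin{proof}
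For necessity in (i), take $Z=\ker\nabla\psi(\zb)$ and use \eqref{EqXi}. Conversely, the condition implies that $P_{Z^\perp}$ is bi-Lipschitz on $M$ near $\zb$. So $M$ is locally the graph of a Lipschitz mapping from a subset of $Z^\perp$ to $Z$. Extend this mapping to a Lipschitz mapping on $Z^\perp$, and apply Theorem \ref{ThMain} in a suitable product of small balls.

In (ii), part (i) applies, and all strict blow-ups equal $L$ by \eqref{EqXi}. Lemma \ref{LemPrim}(iii) gives $L=L^*$. For (iii), use the proof of (i) with $Z=\R^n\times\{0\}$. The gradient formula follows from \eqref{EqPrim}.
\end{proof}

We can now determine which graphically Lipschitzian mappings are generalized gradients. Local boundedness, a closed graph and nonempty convex values are necessary in any case.

\begin{theorem}\label{ThInt}
Let $F:\R^n\rightrightarrows\R^n$ be locally bounded, with closed graph and nonempty convex values. Assume that $F$ is graphically Lipschitzian of dimension $n$ around every point of its graph. Then the following statements are equivalent:
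\begin{enumerate}
\item[(i)] $F=\partial^c\varphi$ for some locally Lipschitz $\varphi$.
\item[(ii)] Every subspace in $\Sp F(z)$, $z\in\gph F$, is self-adjoint.
\item[(iii)] There is a locally Lipschitz $\varphi$ with $\nabla\varphi(x)\in F(x)$ for almost all $x$.
\end{enumerate}
\end{theorem}
\begin{proof}
The part of $\gph F$ lying over a compact segment is compact and has connected fibers, so it is connected. In particular $\gph F$ is connected.

ad (iii)$\Rightarrow$(i)$\Rightarrow$(ii): Statement (iii) implies $\partial^c\varphi\subset F$. Both implications now follow from Theorem \ref{ThMain} with $W=\R^{2n}$.

ad (ii)$\Rightarrow$(iii): Wherever a parametrization $\zeta$ is differentiable, $\rge\nabla\zeta$ is the tangent cone to $\gph F$. By Lemma \ref{LemPrim}(ii), primitives exist locally. They are constant along segments inside a fiber.

Fix $\bar x$. Cover $K:=\{\bar x\}\times F(\bar x)$ by the interiors of finitely many closed balls $D_j$, each contained in a chart neighborhood. Normalize the primitive $u_j$ of that chart to vanish on the convex set $K\cap D_j$. Since $u_i-u_j$ is locally constant, the set of points of $\gph F\cap D_i\cap D_j$ where $u_i\ne u_j$ is compact and disjoint from $K$. So the $u_j$ combine to a primitive $u$ near $K$.

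By upper semicontinuity of $F$, $u$ is defined on the part of $\gph F$ over a closed cube $Q$ centered at $\bar x$. It is constant on fibers, so $u(x,x^*)=\varphi(x)$ for a continuous function $\varphi$ on $Q$.

Let $f(x)$ be the element of least norm in $F(x)$. This defines a locally bounded Borel mapping. The part of $\gph F$ over $Q$ has finite $n$-dimensional Hausdorff measure. By Eilenberg's inequality \cite[2.10.25]{Fe69}, the part over $Q\cap l$ has finite length for almost every line $l$ parallel to the $i$-th axis. For such a line, $F$ is single-valued at all but countably many points of $Q\cap l$.

A compact connected set of finite length is connected by rectifiable arcs \cite[Lemma 3.12]{Fa85}. So for $a,b\in Q\cap l$ there is a Lipschitz curve $(x(t),x^*(t))$ in $\gph F$, lying over $Q\cap l$, that joins the fibers over $a$ and $b$. Since $\dot x_i=0$ a.e.\ on the preimage of a countable set,
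\[\varphi(b)-\varphi(a)=\int x_i^*(t)\dot x_i(t)\,{\rm d}t=\int f_i(x(t))\dot x_i(t)\,{\rm d}t=\int_a^bf_i\,{\rm d}x_i.\]
Hence $f$ is the distributional gradient of $\varphi$ inside $Q$. As $\bar x$ was arbitrary, $f$ is curl-free on $\R^n$. Being locally bounded, it is the gradient of a locally Lipschitz function.
\end{proof}

\section{Characterizations of the trapezoidal rules}

The next theorem applies to the attentive localization of any prox-regular function. By Theorem \ref{ThMain} it also applies to $\gph\partial^c\varphi$ for locally Lipschitz $\varphi$, at any $\zb\in\gph\partial\varphi$ around which this graph is an $n$-dimensional Lipschitz manifold.

\begin{theorem}\label{ThRules}
Let $\Omega\subset\R^{2n}$ be an $n$-dimensional Lipschitz manifold around $\zb$, and let $\varphi$ be a primitive on $\Omega$ near $\zb$.
\begin{enumerate}
\item[(i)] The one-point rule \eqref{EqT1} holds on $\Omega$ if and only if every blow-up of $\Omega$ at $\zb$ is a cone.
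\item[(ii)] The two-point rule \eqref{EqT2} holds on $\Omega$ if and only if every strict blow-up of $\Omega$ at $\zb$ is a subspace.
\end{enumerate}
\end{theorem}
\begin{proof}
Consider a convergent sequence $\zeta_k\to\xi$ as in \eqref{EqResc}, and put $e_k(h):=E(z_k,\zeta(p_k+t_kh))/t_k^2$. By Lemma \ref{LemPrim}(i), $\partial_ie_k=\frac12\omega(\zeta_k,\partial_i\zeta_k)$ a.e. Hence $e_k$ converges locally uniformly to the locally Lipschitz function $e$ with
\[e(0)=0,\qquad\partial_ie=\tfrac12\omega(\xi,\partial_i\xi)\quad\text{a.e.}\]
By Lemma \ref{LemPrim}(iii), $\rge\nabla\xi$ is self-adjoint a.e. So $e\equiv0$ if and only if $\xi(h)\in\rge\nabla\xi(h)$ a.e. By \eqref{EqXi} this means $\xi(h)=\nabla\xi(h)h$ a.e., that is, $\xi$ is positively homogeneous. Again by \eqref{EqXi}, this holds if and only if $\xi(\R^n)$ is a cone.

Since $\zeta$ is bi-Lipschitz, \eqref{EqT1} says precisely that $e\equiv0$ for all sequences with $z_k\equiv\zb$. This proves (i).

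Likewise, \eqref{EqT2} holds if and only if all strict blow-ups are cones. If $N$ is a strict blow-up and $z\in N$, then $N-z$ is one as well. A set containing $0$ that is a cone about each of its points contains the line through any two of them, so it is a subspace. This proves (ii).
\end{proof}

\begin{remark}
A unique blow-up is a cone, and a unique strict blow-up is a subspace. So proto-differentiability gives \eqref{EqT1} and strict proto-differentiability gives \eqref{EqT2}. The semismooth$^*$ property implies $\dist(\zeta(p)-\zb,\rge\nabla\zeta(p))=o(\norm{\zeta(p)-\zb})$. It gives \eqref{EqT1} because $\partial_iE(\zb,\zeta(\cdot))=\frac12\omega(\zeta-\zb,\partial_i\zeta)$. Thus all three implications of \cite{Gf24} also hold in the setting of Theorem \ref{ThMain}.
\end{remark}

For generalized gradients, one direction of Theorem \ref{ThRules}(ii) needs no assumption on the graph.

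\begin{theorem}\label{ThFlat}
Let $\varphi$ be locally Lipschitz and $\zb\in\gph\partial\varphi$. If \eqref{EqT2} holds on $M=\gph\partial^c\varphi$, then every strict blow-up of $M$ at $\zb$ is a self-adjoint subspace.
\end{theorem}
\begin{proof}
By \eqref{EqCocycle}, for every $\epsilon>0$ we have
\begin{equation}\label{EqOmega}
|\omega(z_1-z_0,z_2-z_0)|\le\epsilon\,\big(\operatorname{diam}\{z_0,z_1,z_2\}\big)^2
\end{equation}
for all $z_0,z_1,z_2\in M$ near $\zb$. So $\omega$ vanishes on every strict blow-up, which therefore lies in a self-adjoint subspace. We must show that it fills this subspace.

Fix $0<\delta<1/100$. Call an $n$-dimensional subspace $L$ {\em admissible} for a pair $(z,r)$ if $\dist(y-z,L)\le\delta r$ for all $y\in M\cap\B_{10r}(z)$. By compactness there is $r_0>0$ such that every pair with $z\in M\cap\B_{r_0/2}(\zb)$ and $0<r\le r_0$ has an admissible subspace. We consider only these pairs. Identifying $L$ with $\R^n$, call $(z,r)$ {\em good} if $|I(P_L(\cdot-z),\B_r(z))|=1$ for some admissible $L$.

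{\em A good pair exists.} Take $z_0$, $q$ and $L$ from Lemma \ref{LemBase}, with $z_0$ so close to $\zb$ that \eqref{EqOmega} holds near $z_0$ with $\epsilon=\frac14$. Every blow-up $N$ at $z_0$ contains $L$ and inherits \eqref{EqOmega}.

For $y\in N$ consider the points $P_Ly$, $y$ and $P_Ly+J(y-P_Ly)$ of $N$. With $d=\dist(y,L)$, inequality \eqref{EqOmega} reads $d^2\le\frac12d^2$. Hence $N=L$, and $L$ is admissible for $(z_0,r)$ when $r$ is small.

The affine mapping $G_0(z)=x^*-\nabla q(x)$ is injective on $z_0+L$. So the linear homotopy from $G_0$ to $G_0(z_0+P_L(\cdot-z_0))$ has no zeros in $M\setminus\{z_0\}$ near $z_0$. By Lemma \ref{LemIndex}(ii), $(z_0,r)$ is good for small $r$.

{\em All pairs are good.} Let $(z,r)$ be good with subspace $L$, and let $w\in L$ with $\norm w\le5r$. All zeros of $P_L(\cdot-z)-w$ in $M\cap\B_{10r}(z)$ lie within $\delta r$ of $z+w$. Excision and homotopy give
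\begin{equation}\label{EqFull}
|I(P_L(\cdot-z)-w,\B_{9r}(z))|=1,\quad\text{and hence}\quad\dist(z+w,M)\le\delta r.
\end{equation}

Let $(z',r')$ be a pair with $\norm{z'-z}\le r$ and $r/2\le r'\le2r$, and let $L'$ be admissible for it. For a unit vector $e\in L$, \eqref{EqFull} provides a point of $M$ within $2\delta r$ of $z'+re$. Hence $\dist(e,L')\le4\delta$, and so $\norm{P_L-P_{L'}}\le4\delta$. Thus $P_L$ maps $L'$ isomorphically onto $L$, and the linear homotopy from $P_LP_{L'}(\cdot-z')$ to $P_L(\cdot-z')$ has no zeros in $M\cap\partial\B_{r'}(z')$. By excision and \eqref{EqFull} with $w=P_L(z'-z)$, the pair $(z',r')$ is good.

Any two pairs are linked by finitely many such steps: increase the radius to $r_0$, move the center, and decrease the radius.

So \eqref{EqFull} holds for all pairs. Since $\delta$ was arbitrary, every strict blow-up contains, for each $R>0$, the ball of radius $R$ in some $n$-dimensional subspace. It therefore equals the self-adjoint subspace that contains it.
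\end{proof}

By Reifenberg's disc theorem \cite{Re60}, a closed set all of whose strict blow-ups at $\zb$ are $n$-dimensional subspaces is a topological manifold near $\zb$. We have proved the converse of Theorem \ref{ThFlat} only when this manifold is a Lipschitz manifold. The general converse is left open.

\begin{corollary}\label{CorReg}
Let $S=\partial^c\varphi$ with $\varphi$ locally Lipschitz and $\zb\in\gph\partial\varphi$, or let $S$ be a sufficiently small attentive localization for a function that is prox-regular at $\bar x$ for $\bar x^*$. Assume \eqref{EqT2} on $\gph S$, and let $g:\R^n\to\R^n$ be strictly differentiable at $\bar x$. If $g+S$ is metrically regular around $(\bar x,g(\bar x)+\bar x^*)$, then it is strongly metrically regular there.
\end{corollary}
\begin{proof}
By Theorem \ref{ThFlat} or Theorem \ref{ThRules}, the strict blow-ups of $\gph(g+S)$ are $n$-dimensional subspaces. By metric regularity each of them projects onto the second factor, so it meets $\R^n\times\{0\}$ only at $0$. The same then holds for the paratingent cone. For a locally closed graph, this condition and metric regularity together imply strong metric regularity \cite[Theorem 2.7]{GO22}.
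\end{proof}

Under strict proto-differentiability this implication is due to \cite{HS23,Gf24}. Example \ref{ExDini} shows that \eqref{EqT2} does not even imply proto-differentiability. For definable prox-regular functions a different criterion is given in \cite{OM26}.

\section{The limiting subgradient mapping}

The limiting subdifferential does not see concave kinks, and this allows Theorem \ref{ThMain} to fail for it.

\begin{example}\label{ExCantor}
Let $K\subset[0,1]$ be compact and nowhere dense with positive measure, and let $c(s)$ be the measure of $K\cap(-\infty,s]$. Let $w\ge0$ be smooth and vanish exactly on $K$. Define the locally Lipschitz function
\[\varphi(s,t):=c(s)-\max_{|\tau|\le1}\big\{\tau t-\tfrac12w(s)\tau^2\big\}.\]
For $s\in K$ we have $\varphi(s,t)=c(s)-|t|$, so any proximal subgradient at $(s,t)$ has second component $\pm1$. For $s\notin K$ the function is $C^1$ near $(s,t)$, with gradient $(\frac12w'(s)\tau^2,-\tau)$, where $\tau$ is the maximizer. Taking limits gives
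\[\gph\partial\varphi\cap\{|x_2^*|<1\}=\big\{\big(s,\,w(s)\tau,\,\tfrac12w'(s)\tau^2,\,-\tau\big)\ \big|\ s\in\R,\ |\tau|<1\big\}.\]
This is a smooth two-dimensional manifold, so $\partial\varphi$ is strictly proto-differentiable at each of its points. However, for $\zb=(\bar s,0,0,0)$ and $z=(s,0,0,0)$ we have $E(\zb,z)=c(s)-c(\bar s)$. At a density point $\bar s$ of $K$ this is not even $o(\norm{z-\zb})$.
\end{example}

At proximal subgradients, and in particular at local minimizers, this cannot happen. Part (i) of the next theorem is close to the observation of Drusvyatskiy and Lewis \cite{DL13} that strong metric regularity at a minimizer implies prox-regularity. Part (ii) uses a dyadic argument from Zygmund's theory of smooth functions \cite{Zy45}.

\begin{theorem}\label{ThLsc}
Let $\varphi:\R^n\to(-\infty,\infty]$ be lsc and let $\bar x^*$ be a proximal subgradient at $\bar x$. Let $S$ be $\partial\varphi$ or a $\varphi$-attentive localization of it around $\zb$. Assume one of the following conditions:
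\begin{enumerate}
\item[(i)] $T^P_{\gph S}(\zb)$ lies in an $n$-dimensional subspace.
\item[(ii)] $|E(z,z')|\le\mu(\norm{z'-z})\norm{z'-z}^2$ on $\gph S$ near $\zb$, where $\mu\ge0$ is nondecreasing and $\int_0^1\mu(t)\,{\rm d}t/t<\infty$.
\end{enumerate}
Then $\varphi$ is prox-regular at $\bar x$ for $\bar x^*$, and $S$ is strictly proto-differentiable at $\zb$. In case (ii), $\gph S$ is an $n$-dimensional $C^1$ manifold near $\zb$.
\end{theorem}
\begin{proof}
Adding a quadratic polynomial to $\varphi$ transforms the graph affinely and leaves $E$ unchanged. We may thus assume that $\zb=0$, $\varphi(0)=0$, and, after adding the indicator function of a small closed ball, $\varphi\ge0$.

Let $R(y)$ be the nonempty set of vectors $x^*=y-x$, where $x$ minimizes $\varphi+\frac12\norm{\cdot-y}^2$. Comparison with $x=0$ gives $\norm{x^*}\le\norm y$ and $\varphi(x)\le\frac12\norm y^2$. Moreover,
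\begin{equation}\label{EqProx}
\varphi(x')\ge\varphi(x)+\ip{x^*,x'-x}-\tfrac12\norm{x'-x}^2,\qquad x'\in\R^n.
\end{equation}
We pass to the coordinates $(y,x^*)=(x+x^*,x^*)$, which preserve $\omega$, and let $M$ denote $\gph S$ in these coordinates. Then $\gph R\subset M$ near $0$. By \eqref{EqProx} it suffices to show that $M=\gph R$ near $0$, with $R$ single-valued and strictly differentiable at $0$, and of class $C^1$ in case (ii).

ad (i): Since $\norm{x^*}\le\norm y$ on $\gph R$, the cone $T^P_M(0)$ projects onto the $y$-space. So the subspace in (i) is the graph of a matrix $H$, and
\[x'^*-x^*-H(y'-y)=o\big(\norm{(y',x'^*)-(y,x^*)}\big)\]
for points of $M$ tending to $0$. Thus $M$ has locally at most one point over each $y$, and the assertions follow.

ad (ii): By \eqref{EqCocycle}, any three points of $M$ near $0$ with diameter at most $d$ satisfy
\begin{equation}\label{EqNu}
|\omega(z_1-z_0,z_2-z_0)|\le\nu(d)d^2,
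\end{equation}
where $\nu$ has the same properties as $\mu$. Put $r_j:=2^{-j}r_0$. Choose $r_0$ so small that \eqref{EqNu} applies to $\gph R$ over $\norm y\le3r_0$ and that $784\sum_j\nu(14r_j)\le1$.

Let $\Lambda_j\ge1$ be the least number such that $\norm{x^*-x'^*}\le\Lambda_jr_j$ whenever $x^*\in R(y)$, $x'^*\in R(y')$, $\norm y,\norm{y'}\le r_0+2r_j$ and $\norm{y-y'}\le r_j$. Then $\Lambda_0\le6$.

Take $y_-,y_0$ of norm at most $r_0+2r_{j+1}$ with $\norm{y_0-y_-}\le r_{j+1}$. Put $y_+:=2y_0-y_-$ and $y_1:=y_0+h$, where $\norm h=r_{j+1}$. Any points $z_-,z_0,z_+,z_1$ of $\gph R$ over these have diameter at most $2\Lambda_jr_j$, and
\[\omega(z_+-z_0,z_1-z_0)+\omega(z_--z_0,z_1-z_0)=\ip{x_+^*-2x_0^*+x_-^*,h}.\]
Maximizing over $h$ and using \eqref{EqNu} gives
\begin{equation}\label{EqSecond}
\norm{x_+^*-2x_0^*+x_-^*}\le16\Lambda_j^2\,\nu(2\Lambda_jr_j)\,r_j.
\end{equation}
Since $2(x_0^*-x_-^*)=(x_+^*-x_-^*)-(x_+^*-2x_0^*+x_-^*)$, it follows that
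\[\Lambda_{j+1}\le\Lambda_j+16\Lambda_j^2\,\nu(2\Lambda_jr_j).\]
By induction $\Lambda_j\le7$ for all $j$. So $R$ is single-valued and Lipschitz on $\B_{r_0}(0)$.

For a unit vector $e$, consecutive quotients $(R(y+r_je)-R(y))/r_j$, $j\ge1$, differ by at most $784\,\nu(14r_j)$ on $\B_{r_0/2}(0)$, by \eqref{EqSecond}. They converge uniformly, so $R$ is $C^1$ there. By \eqref{EqNu} the tangent spaces of $\gph R$ are self-adjoint.

Finally, suppose that points $z'\in M\setminus\gph R$ tend to $0$. Let $z$ be a nearest point of $\gph R$ and $d:=\norm{z'-z}$. Then $z'-z$ is normal to $\gph R$ at $z$, so $J(z'-z)$ is tangent. Hence there is $z''\in\gph R$ with $z''-z=J(z'-z)+o(d)$. This gives $\omega(z'-z,z''-z)=d^2+o(d^2)$, contradicting \eqref{EqNu}.
\end{proof}

The subgradient has to be proximal. The $C^1$ function $-|x|^{3/2}$ satisfies (i), and (ii) with $\mu(t)=Ct$, at the origin, but it is not prox-regular there. The integrability condition cannot be dropped either.

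\begin{example}\label{ExDini}
Let $\mu$ be continuous and nondecreasing, with $\mu(0)=0$, $\mu(t)/t$ nonincreasing, and $\int_0^1\mu(t)\,{\rm d}t/t=\infty$. Put $\theta(x):=\int_{|x|}^1\mu(t)\,{\rm d}t/t$. Define a convex $C^{1,1}$ function on $(-1,1)$ by $\varphi(0)=\varphi'(0)=0$ and $\varphi''=2+\sin\theta$.

On an interval of small length $h$, the mean oscillation of $\theta$ is $O(\mu(h))$. For intervals inside $[-2h,2h]$ this follows from $\int_0^{2h}(\theta(s)-\theta(2h))\,{\rm d}s=\int_0^{2h}\mu(s)\,{\rm d}s$. On the other intervals $|\theta'|\le\mu(h)/h$.

The trapezoidal error on $[x,x+h]$ equals $\int_x^{x+h}(x+\frac h2-s)\varphi''(s)\,{\rm d}s$, which is unchanged when a constant is subtracted from $\varphi''$. It is therefore $O(\mu(h)h^2)$. However, $\varphi'(h)/h=2+\sin\theta(h)+o(1)$ has no limit as $h\downarrow0$. So $\partial\varphi$ is not proto-differentiable at the origin.
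\end{example}

\begin{thebibliography}{99}
\bibitem{Al91} G. Alberti, A Lusin type theorem for gradients, J. Funct. Anal. 100 (1991), 110--118.
\bibitem{Am82} H. Amann, A note on degree theory for gradient mappings, Proc. Amer. Math. Soc. 85 (1982), 591--595.
\bibitem{Cl83} F. H. Clarke, Optimization and Nonsmooth Analysis, Wiley, 1983.
\bibitem{DL13} D. Drusvyatskiy, A. S. Lewis, Tilt stability, uniform quadratic growth, and strong metric regularity of the subdifferential, SIAM J. Optim. 23 (2013), 256--267.
\bibitem{Fa85} K. J. Falconer, The Geometry of Fractal Sets, Cambridge University Press, 1985.
\bibitem{Fe69} H. Federer, Geometric Measure Theory, Springer, 1969.
\bibitem{Fu89} J. H. G. Fu, Monge--Amp\`ere functions I, Indiana Univ. Math. J. 38 (1989), 745--771.
\bibitem{Gf24} H. Gfrerer, On strict proto-differentiability of set-valued mappings, arXiv preprint, November 2024.
\bibitem{GO22} H. Gfrerer, J. V. Outrata, On (local) analysis of multifunctions via subspaces contained in graphs of generalized derivatives, J. Math. Anal. Appl. 508 (2022), 125895.
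\bibitem{GV24} S. Guillermou, C. Viterbo, The singular support of sheaves is $\gamma$-coisotropic, Geom. Funct. Anal. 34 (2024).
\bibitem{HS23} N. T. V. Hang, E. Sarabi, Smoothness of subgradient mappings and its applications in parametric optimization, arXiv:2311.06026.
\bibitem{KS90} M. Kashiwara, P. Schapira, Sheaves on Manifolds, Springer, 1990.
\bibitem{LS94} F. Laudenbach, J.-C. Sikorav, Hamiltonian disjunction and limits of Lagrangian submanifolds, Int. Math. Res. Not. (1994), 161--168.
\bibitem{Mi63} J. Milnor, Morse Theory, Princeton University Press, 1963.
\bibitem{Mi65} J. Milnor, Topology from the Differentiable Viewpoint, University Press of Virginia, 1965.
\bibitem{OM26} W. Ouyang, A. Milzarek, From metric to strong metric regularity: a second subderivative criterion for definable prox-regular subdifferentials, arXiv:2611.17164.
\bibitem{PR96} R. A. Poliquin, R. T. Rockafellar, Prox-regular functions in variational analysis, Trans. Amer. Math. Soc. 348 (1996), 1805--1838.
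\bibitem{Re60} E. R. Reifenberg, Solution of the Plateau problem for $m$-dimensional surfaces of varying topological type, Acta Math. 104 (1960), 1--92.
\bibitem{Ro85} R. T. Rockafellar, Maximal monotone relations and the second derivatives of nonsmooth functions, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 2 (1985), 167--184.
\bibitem{RW98} R. T. Rockafellar, R. J.-B. Wets, Variational Analysis, Springer, 1998.
\bibitem{Rot51} E. H. Rothe, A relation between the type numbers of a critical point and the index of the corresponding field of gradient vectors, Math. Nachr. 4 (1950/51), 12--27.
\bibitem{Vi13} N. Vichery, Homological differential calculus, arXiv preprint, 2013.
\bibitem{Zy45} A. Zygmund, Smooth functions, Duke Math. J. 12 (1945), 47--76.
\end{thebibliography}

\end{document}
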